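# The Price of Convexity in Multi-Task Bandit Learning via Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandit tasks that share a low-dimensional representation can pool their exploration data, but the pooled estimation problem is non-convex. We ask how much data is lost by replacing it with a convex relaxation, when the relaxation may use any convex penalty fixed in advance. Consider $T$ tasks in dimension $d$ with a shared representation of fixed rank $r$, each explored for $N_1$ noiseless Gaussian rounds. The non-convex problem is exact with $N_1=r+1$ and $T=O(d)$. We prove that no convex penalty is exact with polynomially many tasks if $N_1\le 2r$. For every fixed $N_1\ge 2r+1$, the best convex penalty needs $T=\Theta(d^{1+2/(N_1-r-1)})$ tasks. When $T\asymp d$, it needs $(2+o(1))\log d/\log\log d$ rounds per task. The trace norm attains these limits for $N_1\ge 2r+2$. At $N_1=2r+1$ it needs $\Omega(d^3)$ tasks, whereas a different norm needs only $O(d^{1+2/r})$.

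## 1 Introduction

A shared representation is most useful when there are many tasks and each is short. No task can then estimate its own reward parameter, although together the tasks may determine all of the parameters. The natural estimator is least squares under a rank constraint. A common substitute is a convex program, usually based on the trace norm [2–4].

Lin and Moothedath [1] avoid this substitute in their explore-then-commit algorithm. They object that a solution of the relaxed problem need not solve the original one, and they suggest this as the reason the trace norm performs poorly in their experiments. They do not quantify the objection, and related problems suggest that it is minor. For dense Gaussian measurements [10] and for matrix completion [11], the trace norm is within a constant factor of the best estimator. *Is there a real loss when every task is explored briefly, and could a better convex penalty remove it?*

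We show that the loss is polynomial in the dimension or worse, and that no convex penalty removes it. Our contributions are as follows.

1. We prove a lower bound on the number of tasks for every convex penalty. The penalty need not be symmetric, homogeneous or efficiently computable, and it may include convex constraints.
2. We show that $2r$ rounds per task are too few for every convex penalty, unless the number of tasks is exponential in a power of $d$.
3. We construct a norm that matches the lower bound for every fixed $N_1\ge 2r+1$. We also find the sharp number of rounds per task when $T\asymp d$.
4. We show that the trace norm is order-optimal for $N_1\ge 2r+2$, but polynomially suboptimal at $N_1=2r+1$ when $r\ge2$.

The table gives the number of tasks needed for exact recovery, with $r$ and $N_1$ fixed and $d\to\infty$.

| Rounds per task | Rank constraint | Best convex penalty | Trace norm |
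|---|---|---|---|
| $r<N_1<2r$ | $O(d)$ | no $T$ suffices | no $T$ suffices |
| $N_1=2r$ | $O(d)$ | at least $e^{\Omega(d^{1/4})}$ | at least $e^{\Omega(d^{1/4})}$ |
| $N_1=2r+1$ | $O(d)$ | $\Theta(d^{1+2/r})$ | $\Omega(d^3)$ |
| $N_1\ge 2r+2$ | $O(d)$ | $\Theta(d^{1+2/(N_1-r-1)})$ | $\Theta(d^{1+2/(N_1-r-1)})$ |

## 2 Related Work

Cella et al. [2] use the trace norm in multi-task bandits. For multi-task regression, the analysis of Rohde and Tsybakov [3] needs at least $d$ samples per task, and Hamidi and Bayati [6] give a sufficient condition for exact recovery that also needs many samples per task. Boursier et al. [4] allow any number of samples per task, and Lee et al. [5] design a mixed norm for column-wise measurements. The error bounds in these last two works do not vanish with the noise, so they do not decide whether the relaxation is exact. Non-convex estimators are analyzed in [1, 7–9].

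The closest work on the choice of penalty is by Traonmilin et al. [12]. They reduce the search over convex penalties to atomic norms, and prove that the trace norm is optimal for a criterion based on restricted isometry. Our lower bound begins with the same kind of reduction. Limitations of convex penalties are also known for simultaneously structured matrices [13] and for regression with dense Gaussian designs [14]. To our knowledge, no earlier work determines the sample requirements of the best convex penalty in the multi-task model.

Our upper bounds use a least-squares dual certificate in the manner of Candès and Recht [15], and Mendelson's small-ball method [17]. The new penalty is an atomic norm [10]. It is related to factorization norms that lie between the trace norm and norms controlling the largest column [5, 16].

## 3 Problem Formulation

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. A basis matrix has orthonormal columns. The columns of $\Theta,W,V,Z$ are $\theta_t,w_t,v_t,z_t$. Limits are taken as $d\to\infty$, with $T=T(d)\ge r$. The symbols $O_P$ and $o_P$ denote orders in probability, and w.h.p. means with probability tending to one. We set
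$$p=d-r,\qquad k=N_1-r,\qquad \nu=(k+1)/2 .$$

**Multi-task exploration:** As in [1], task $t\in[T]$ has reward parameter $\theta_t^\star=B^\star w_t^\star$, where $B^\star\in\mathbb R^{d\times r}$ is a basis matrix. The task plays $N_1<d$ random actions, which form the rows of $\Phi_t$, and observes the reward vector $Y_t$.

**Assumption 3.1 (Features and rewards).** The entries of $\Phi_1,\dots,\Phi_T$ are independent standard Gaussians, and $Y_t=\Phi_t\theta_t^\star$.

Removing the noise isolates the error caused by relaxation. Remark 4.4 treats noisy rewards.

**Assumption 3.2 (Task parameters).** Fix $r$, $0<l<u$ and $\kappa>1$. The matrix $\Theta^\star=B^\star W^\star$ belongs to the class $\mathcal C$ of rank-$r$ matrices with column norms in $[l,u]$ and condition number at most $\kappa$.

Constants may depend on $r,l,u,\kappa$, and on $N_1$ when it is fixed. Put $L=r\kappa^2u^2/l^2$. The smallest nonzero singular value of $\Theta^\star$ and its right singular factor $V^\star\in\mathbb R^{r\times T}$ satisfy
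$$\sigma_{\min}^2\ge Tu^2/L,\qquad \|v_t^\star\|^2\le L/T. \tag{1}$$

**Exact recovery:** The matrices that fit the data form the affine space
$$\mathcal F=\{\Theta:\Phi_t\theta_t=Y_t\text{ for all }t\}.$$
The non-convex problem of [1] seeks a point of $\mathcal F$ of rank at most $r$. A standard dimension count gives our benchmark.

**Proposition 3.3.** *If $(N_1-r)T>Lr(d-r)$, then almost surely $\Theta^\star$ is the only point of $\mathcal F$ of rank at most $r$.*

A *penalty* is a convex function $f:\mathbb R^{d\times T}\to\mathbb R\cup\{+\infty\}$. It may depend on $d,T,N_1,r,l,u,\kappa$, but not on the data. It *recovers* $\Theta^\star$ if $f(\Theta^\star)<f(\Theta)$ for every other $\Theta\in\mathcal F$. Define
$$\mathsf P(f)=\inf_{\Theta^\star\in\mathcal C}\mathbb P(f\text{ recovers }\Theta^\star),\qquad \mathsf P^\star=\sup_f\mathsf P(f).$$
Both quantities are nondecreasing in $N_1$, because additional rounds shrink $\mathcal F$.

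Exactness determines the growth of the regret of explore-then-commit. Suppose each round offers a fixed number, at least two, of independent Gaussian actions. Committing to $\Theta^\star$ incurs no further regret. Any other point of $\mathcal F$ has a column $\theta_t\ne\theta_t^\star$. This column is not a multiple of $\theta_t^\star$, since both give the same nonzero rewards. Committing to that point therefore incurs regret linear in the horizon.

## 4 Limits of Convex Relaxation

### 4.1 Construction of the Hard Instance

Rescale so that $l<1<u$. Let $a=1+1/\log(eT)$, and let $a'$ be its conjugate exponent. For a constant $\epsilon\le1/10$, define
$$\mathcal U=\Big\{(\omega_t)_{t\le T}:\ \omega_t\in\mathbb R^r,\ \|\omega_t\|=1,\ \Big\|\frac rT\sum_t\omega_t\omega_t^\top-I\Big\|\le\epsilon\Big\},$$
$$\mathcal W=\Big\{[(1+\epsilon x_t)\omega_t]_{t\le T}+\Delta:\ \omega\in\mathcal U,\ \|x\|_{a'}\le1,\ \|\Delta\|_F\le\epsilon/d\Big\},$$
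$$\mathcal M=\{BW:\ B\text{ a }d\times r\text{ basis matrix},\ W\in\mathcal W\},\qquad K=\operatorname{conv}\mathcal M .$$
The set $\mathcal U$ is nonempty, because unit-norm tight frames exist for all $T\ge r$. Each $W\in\mathcal W$ differs from some $[\omega_t]$ by at most $2\epsilon$ in each column, and hence by at most $2\epsilon\sqrt T$ in operator norm. We may therefore fix $\epsilon$ so that both $\mathcal M$ and $(1+\epsilon)\mathcal M$ lie in $\mathcal C$.

The hard instance for $f$ is a maximizer of $f$ on $\mathcal M$.

### 4.2 Main Results

**Theorem 4.1.** *Let $d\ge8$ and $r<N_1\le d/4$. If*
$$\Lambda:=\frac{T}{\Gamma(\nu+1)}\Big(\frac{d}{12T}\Big)^{\nu}>1,$$
*then $\mathsf P^\star\le 2\nu/\log\Lambda$.*

**Theorem 4.2.** *We have $\mathsf P^\star\to0$ in each of the following cases:*

*(a) $N_1\le\max\{r+1,\,2r-1\}$, with $T$ arbitrary;*

*(b) $N_1=2r$ and $\log T=o(d^{1/4})$.*

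**Remark 4.3 (Typical instances).** Suppose $f$ is a norm that is unchanged by left rotations and by sign changes of columns. The trace norm and the mixed norm of [5] are examples. Then the bound of Theorem 4.1, with $8u/l$ in place of $12$, holds for every $B^\star$ and almost every $W^\star$ with $B^\star W^\star\in\mathcal C$.

**Remark 4.4 (Noise).** Let $f$ be a norm and $\Theta^\star$ its hard instance. With the failure probability guaranteed by the theorems, some neighborhood of $\Theta^\star$ contains no minimizer of $\sum_t\|Y_t-\Phi_t\theta_t\|^2+\lambda f(\Theta)$, for any $\lambda>0$ and any reward vectors. No tuning of $\lambda$ then makes the error vanish with the noise.

### 4.3 Proof Sketch (Details in Appendices C and D)

Recovery of the hard instance requires a hyperplane that supports $K$ at $\Theta^\star$ and whose normal $Z$ has $z_t\in\operatorname{row}(\Phi_t)$. The small Frobenius ball in $\mathcal W$ fixes $B^{\star\top}Z$, up to scale, before the data are drawn. If $\Phi_tB^\star$ is nearly singular, then $z_t$ must have a large component orthogonal to $B^\star$. Tilting the representation toward that component, while flipping the sign of task $t$, crosses the hyperplane. The quantity $\Lambda$ measures how many such tasks to expect.

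For Theorem 4.2, we replace $B^\star$ by a random representation orthogonal to it. This crosses the hyperplane by a constant factor when $N_1<2r$, and ties to leading order when $N_1=2r$. Adjusting the column lengths through $x$ breaks the tie.

## 5 An Optimal Convex Relaxation

### 5.1 Proposed Penalty

The unit ball of the trace norm is the convex hull of the products $AQ$ with $\|A\|_F=1$ and $\sum_t\|q_t\|^2\le1$. We replace the squares by fourth powers, and require $A$ to be well conditioned with exactly $r$ columns:
$$\mathcal A=\Big\{AQ:\ A\in\mathbb R^{d\times r},\ \|A\|_F=1,\ A^\top A\succeq\frac{I}{rL},\ \sum_t\|q_t\|^4\le1\Big\}.$$
This set is compact and symmetric, and it spans $\mathbb R^{d\times T}$. Let $\|\cdot\|_{\mathcal A}$ be the norm with unit ball $\operatorname{conv}\mathcal A$. We use this norm to determine what convexity permits, and do not claim that it is efficiently computable.

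### 5.2 Main Results and Guarantees

**Theorem 5.1.** *Fix $N_1\ge2r+1$, and let $T^\star=d^{1+2/(N_1-r-1)}$.*

*(a) If $T/T^\star\to0$, then $\mathsf P^\star\to0$.*

*(b) If $T/T^\star\to\infty$, then $\mathsf P(\|\cdot\|_{\mathcal A})\to1$.*

*(c) If $T/T^\star\to\infty$ and $N_1\ge2r+2$, then $\mathsf P(\|\cdot\|_*)\to1$.*

**Theorem 5.2.** *Let $T\asymp d$ and fix $\eta\in(0,1)$. If $N_1\le(2-\eta)\log d/\log\log d$, then $\mathsf P^\star\to0$. If $N_1\ge(2+\eta)\log d/\log\log d$, then $\mathsf P(\|\cdot\|_*)\to1$.*

**Theorem 5.3.** *Let $r\ge2$, $N_1=2r+1$ and $d\le T=o(d^3)$. Uniformly over $\Theta^\star\in\mathcal C$, the probability that $\Theta^\star$ minimizes the trace norm on $\mathcal F$ tends to zero.*

For example, take rank four and nine rounds per task. The rank constraint needs $O(d)$ tasks, the best convex penalty needs $\Theta(d^{3/2})$, and the trace norm needs $\Omega(d^3)$.

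### 5.3 Proof Sketch (Details in Appendices E, F and G)

We build a certificate whose component orthogonal to $B^\star$ has norm at most $\sqrt{r/(N_1-r-1)}+o_P(1)$. The trace norm succeeds when this norm is below one. At $N_1=2r+1$ the leading term equals one, and fluctuations defeat every trace-norm certificate unless $T$ has order at least $d^3$.

The dual of $\|\cdot\|_{\mathcal A}$ involves a strictly concave function of the squared column lengths. Tilting the representation changes a constant fraction of these lengths. Concavity then supplies the margin that the trace norm lacks.

## 6 Conclusion

For fixed rank and every fixed number of rounds per task, we determined whether polynomially many tasks suffice for some convex penalty, and found the optimal order whenever they do. The objection to relaxation in [1] therefore applies to every fixed convex penalty.

Our lower bounds concern exactness and do not quantify the size of the error. They do not cover penalties chosen after seeing the data. We leave open whether exponentially many tasks suffice at $N_1=2r$ for $r\ge2$, and whether a tractable penalty is optimal at $N_1=2r+1$.

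## A Preliminaries

We use the following standard facts.

**(F1)** If $\chi$ is chi-square with $k+1=2\nu$ degrees of freedom, then
$$e^{-x/2}\frac{(x/2)^\nu}{\Gamma(\nu+1)}\le\mathbb P(\chi\le x)\le\frac{(x/2)^\nu}{\Gamma(\nu+1)}.$$
Moreover, $\mathbb E\chi^{-s}<\infty$ for $s<\nu$, and $\mathbb E\chi^{-1}=1/(k-1)$ for $k\ge2$. Let $m_j$ be the mean length of a standard Gaussian vector in $\mathbb R^j$. Then $\mathbb E\chi^{-1/2}=1/m_k$, the sequence $m_j$ is strictly increasing, and $m_j=\sqrt j\,(1+O(1/j))$. A chi-square variable with $n$ degrees of freedom has median above $n-1$.

**(F2)** If $\Omega$ is a standard Gaussian matrix with $p$ rows, then $\|\Omega\operatorname{diag}(s)\|$ has mean at most $\|s\|+\sqrt p\,\|s\|_\infty$ and variance at most $\|s\|_\infty^2$. These are the Chevet–Gordon and Gaussian Poincaré inequalities.

**(F3)** Let $\pi(\vartheta,x)$ be a polynomial of degree at most four in $\vartheta\in\mathbb R^n$, and let $X_1,\dots,X_T$ be independent. Uniformly in $\vartheta$, the number of $t$ with $\pi(\vartheta,X_t)\ge0$ is within $O_P(\sqrt{nT})$ of its mean. This follows from the $O(n)$ bound on the VC dimension [19], by symmetrization and chaining [18, Section 8.3].

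Complete $B^\star$ to an orthogonal matrix $[B^\star,B_\perp]$. Write $z^\perp=B_\perp^\top z$ and $Z_\perp=B_\perp^\top Z$. Call $Z$ *admissible* if $z_t\in\operatorname{row}(\Phi_t)$ for all $t$. This holds exactly when $\langle Z,\cdot\rangle$ is constant on $\mathcal F$.

**Lemma A.1.** *Let $r<N_1<d$, and fix $V\in\mathbb R^{r\times T}$. Almost surely, the admissible matrices $Z$ with $B^{\star\top}Z=V$ are those given by*
$$z_t^\perp=s_tg_t+F_t\beta_t,\qquad \beta_t\in\mathbb R^k,\qquad s_t=\|v_t\|/\sqrt{\chi_t}.$$
*Here $\chi_t$ is chi-square with $k+1$ degrees of freedom, $g_t\in\mathbb R^p$ and $F_t\in\mathbb R^{p\times k}$ are standard Gaussian, and all are independent. Consequently,*
$$\|z_t^\perp\|^2\ge\|v_t\|^2\xi_t,\qquad \xi_t=\chi_t'/\chi_t, \tag{2}$$
*where $\chi_t'=\operatorname{dist}(g_t,\operatorname{col}F_t)^2$ is chi-square with $d-N_1$ degrees of freedom.*

*Proof.* The matrices $G=\Phi_tB^\star$ and $H=\Phi_tB_\perp$ are independent. Write $z_t=\Phi_t^\top\lambda$. The solutions of $G^\top\lambda=v_t$ are $\lambda_0+G_\perp\beta_t$, where $\lambda_0=G(G^\top G)^{-1}v_t$ and $G_\perp$ is a basis matrix for $(\operatorname{col}G)^\perp$.

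The inverse Wishart identity gives $\|\lambda_0\|^2=v_t^\top(G^\top G)^{-1}v_t=\|v_t\|^2/\chi_t$. Conditionally on $G$, the variables $g_t=H^\top\lambda_0/\|\lambda_0\|$ and $F_t=H^\top G_\perp$ are independent standard Gaussians. If $v_t=0$, define $\chi_t$ and $g_t$ using any fixed unit vector in its place. ∎

Almost surely every $\Phi_tB^\star$ is injective. Thus
$$\Theta\in\mathcal F\ \text{ and }\ B_\perp^\top\Theta=0\quad\Longrightarrow\quad\Theta=\Theta^\star. \tag{3}$$
All asymptotic arguments below apply to arbitrary sequences of penalties or instances, which gives the stated uniformity.

## B Proof of Proposition 3.3

By (3), the columns of a competing solution lie in an $r$-dimensional space $U\ne\operatorname{col}B^\star$. Let $J=\{t:\theta_t^\star\notin U\}$. Some unit vector $x$ is orthogonal to every $v_t^\star$ with $t\notin J$. By (1),
$$1=\sum_{t\in J}\langle x,v_t^\star\rangle^2\le|J|L/T.$$
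For $t\in J$, the matrix $\Phi_t$ must fail to be injective on the $(r+1)$-dimensional space $U+\mathbb R\theta_t^\star$. This condition has codimension $k$. For each $U$, the bad designs therefore have codimension at least $kT/L$. The spaces $U$ form a family of dimension $r(d-r)<kT/L$. Hence the semialgebraic set of bad pairs $(U,\Phi)$ projects to a null set of designs. ∎

## C Proof of Theorem 4.1

If $f$ is infinite at a point of $\mathcal C$, it never recovers that point. Assume that $f$ is finite on $\mathcal C$.

The set $\mathcal M$ is closed under left rotations and sign changes of columns. It therefore spans $\mathbb R^{d\times T}$, and $0\in\operatorname{int}K$. Since $f$ is finite on $(1+\epsilon)K$, it is continuous on $K$. Choose a maximizer $\Theta^\star=B^\star W^\star$ of $f$ on $\mathcal M$, with $W^\star\in\mathcal W$. By convexity, $f\le f(\Theta^\star)$ on $K$. As $\mathcal F$ has positive dimension, recovery implies the event
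$$\mathcal E=\{\mathcal F\cap\operatorname{int}K=\emptyset\}.$$

**Lemma C.1.** *There is a deterministic $V$ with $\sum_t\|v_t\|=1$ such that, on $\mathcal E$, some admissible $Z$ satisfies*
$$B^{\star\top}Z=V,\qquad \max_{\Theta\in K}\langle Z,\Theta\rangle=\langle V,W^\star\rangle>0 .$$

*Proof.* On $\mathcal E$, some hyperplane contains $\mathcal F$ and misses $\operatorname{int}K$. Its suitably oriented normal $Z$ is admissible, and $\max_K\langle Z,\cdot\rangle=\langle Z,\Theta^\star\rangle>0$. Let $h$ be the support function of $\mathcal W$. Since $B^\star\mathcal W\subset K$, the matrix $V=B^{\star\top}Z$ satisfies $h(V)=\langle V,W^\star\rangle>0$.

Suppose $V'$ also satisfies this identity. Then $h(V+V')\ge h(V)+h(V')$. But $h$ is the sum of a sublinear function and $(\epsilon/d)\|\cdot\|_F$. Equality must therefore hold in the Frobenius triangle inequality, so $V'$ is a positive multiple of $V$. After normalization, $V$ depends only on $W^\star$. ∎

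Write $\gamma_t=\|v_t\|$ and $h=\langle V,W^\star\rangle$, so that $h\le1+2\epsilon$.

**Lemma C.2.** *On $\mathcal E$, we have $\gamma_t\xi_t\le3$ for every $t$.*

*Proof.* Choose a $p\times r$ basis matrix $R$ with $\langle z_t^\perp,Rw_t^\star\rangle=\|z_t^\perp\|\|w_t^\star\|$. Let $W_+=W^\star$, and obtain $W_-$ by negating column $t$ of $W^\star$. For every $\phi$, both matrices
$$\Theta_\pm=(B^\star\cos\phi\pm B_\perp R\sin\phi)W_\pm$$
belong to $\mathcal M$. Their average has column $t$ equal to $B_\perp Rw_t^\star\sin\phi$, and each other column $s$ equal to $\theta_s^\star\cos\phi$. Pairing this average with $Z$ gives
$$h\ge\big(h-\langle v_t,w_t^\star\rangle\big)\cos\phi+\|z_t^\perp\|\|w_t^\star\|\sin\phi .$$
Maximize over $\phi$ and square. The result is
$$\|z_t^\perp\|^2\|w_t^\star\|^2\le h^2-\big(h-\langle v_t,w_t^\star\rangle\big)^2\le2h\gamma_t\|w_t^\star\|.$$
Since $\|w_t^\star\|\ge1-2\epsilon$, we obtain $\|z_t^\perp\|^2\le3\gamma_t$. Now apply (2). ∎

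**Proof of Theorem 4.1.** We have $\mathbb E\xi_t^{-1}=2\nu/(d-N_1-2)\le4\nu/d$. Lemma C.2 and Markov's inequality give
$$\mathbb P(\mathcal E)\le\frac{12\nu}{d\max_t\gamma_t}. \tag{4}$$
This proves the theorem if $d\max_t\gamma_t\ge6\log\Lambda$. Otherwise, (F1) gives
$$\mathbb P(\gamma_t\xi_t>3)\ge\mathbb P(\chi_t'\ge d/2)\,\mathbb P(\chi_t<\gamma_td/6)\ge\frac{(\gamma_td/12)^\nu}{2\sqrt\Lambda\,\Gamma(\nu+1)} .$$
These events are independent, because $V$ is deterministic. Also $\sum_t\gamma_t^\nu\ge T^{1-\nu}$, because $\nu\ge1$. Therefore
$$\mathbb P(\mathcal E)\le e^{-\sqrt\Lambda/2}\le2/\log\Lambda\le 2\nu/\log\Lambda. \qquad∎$$

**Proof of Remark 4.3.** The function $W\mapsto f(B^\star W)$ is a norm that does not depend on $B^\star$. It has a nonzero gradient at almost every $W^\star$. If $\Theta^\star$ minimizes $f$ on $\mathcal F$, some subgradient $Z$ of $f$ at $\Theta^\star$ is admissible, and $B^{\star\top}Z$ equals that gradient. Invariance gives $\langle Z,\Theta_\pm\rangle\le\langle Z,\Theta^\star\rangle$. The preceding argument then applies with $2u/l$ in place of $3$. ∎

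**Proof of Remark 4.4.** Both theorems are proved by bounding $\mathbb P(\mathcal E)$. Off $\mathcal E$, choose $\Theta^\star+H\in\mathcal F\cap\operatorname{int}K$. Since $f$ is a norm, $f(\Theta^\star+H)<f(\Theta^\star)$. By continuity, adding $H$ lowers $f$ throughout a neighborhood of $\Theta^\star$. It leaves every $\Phi_t\theta_t$ unchanged. ∎

## D Proof of Theorem 4.2

For $N_1=r+1$ we have $\Lambda=d/12$, so Theorem 4.1 and monotonicity cover $N_1\le r+1$. It remains to treat $2\le k\le r$. We may assume $T\ge d$, since otherwise $\Lambda\to\infty$. By (4), we may also assume $\max_t\gamma_t\le d^{-1/2}$.

Define $\psi(y)=\|y\|_1+\epsilon\|y\|_a$. The definition of $\mathcal W$ and Hölder's inequality give
$$h\le(1+1/d)\,\psi(\gamma). \tag{5}$$

**Step 1: A random competitor.** Let $\Pi_t$ project onto $\operatorname{row}(\Phi_tB_\perp)$, and set
$$\tau=\frac1T+\frac1{T^2}\sum_{s\ne t}\operatorname{tr}(\Pi_s\Pi_t).$$
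Then $\mathbb E\tau\le1/T+N_1^2/p=O(1/d)$.

Fix a design in $\mathcal E$, and take $Z$ from Lemma C.1. Write $z_t^\perp=\|z_t^\perp\|n_t$, where $n_t$ is a unit vector in the range of $\Pi_t$. Draw a standard Gaussian $\Omega\in\mathbb R^{p\times r}$, and put $\omega_t=\Omega^\top n_t/\|\Omega^\top n_t\|$.

The function $g\mapsto gg^\top/\|g\|^2-I/r$ is even and centered, and has Frobenius norm at most one. Its Hermite expansion has only terms of degree at least two. Hence
$$\mathbb E_\Omega\Big\|\frac1T\sum_t\omega_t\omega_t^\top-\frac Ir\Big\|_F^2\le\frac1{T^2}\sum_{s,t}\langle n_s,n_t\rangle^2\le\tau .$$
It follows that $\mathbb P_\Omega(\omega\notin\mathcal U)\le r^2\tau/\epsilon^2$.

Fix $x\ge0$ with $\|x\|_{a'}\le1$. The contraction $\Omega/\|\Omega\|$ is a convex combination of basis matrices. If $\omega\in\mathcal U$, then $B_\perp\Omega\,[(1+\epsilon x_t)\omega_t]_t/\|\Omega\|$ therefore belongs to $K$. Pairing it with $Z$ yields
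$$\mathbf 1_{\{\omega\in\mathcal U\}}\sum_t(1+\epsilon x_t)\|z_t^\perp\|\,\|\Omega^\top n_t\|\le h\|\Omega\| .$$
Take expectations over $\Omega$, using Cauchy–Schwarz on the event $\omega\notin\mathcal U$ and (F2) on the right. Then maximize over $x$, and apply (2) and (5). On $\mathcal E$, we obtain
$$\big(m_r-r^{3/2}\sqrt\tau/\epsilon\big)\,\psi\big((\gamma_t\sqrt{\xi_t})_t\big)\le(\sqrt p+\sqrt r)(1+1/d)\,\psi(\gamma).$$
Put $\zeta_t=\sqrt{\xi_t}/\mathbb E\sqrt{\xi_t}$. By (F1), $\mathbb E\sqrt{\xi_t}=m_{d-N_1}/m_k$. Thus $\mathcal E$ implies
$$\frac{m_r}{m_k}\cdot\frac{\psi((\gamma_t\zeta_t)_t)}{\psi(\gamma)}\le1+O_P(d^{-1/2}). \tag{6}$$

**Step 2: The competitor violates (6).** The $\zeta_t$ are i.i.d. with mean one. Since $k\ge2$, their moments of order $5/2$ are bounded uniformly in $d$. Chebyshev's inequality gives
$$\sum_t\gamma_t\zeta_t=1+O_P(d^{-1/4}).$$

Next, $\|\gamma\|_a^a\ge T^{1-a}\ge1/e$. The probability weights $\gamma_t^a/\|\gamma\|_a^a$ are therefore at most $ed^{-1/2}$. For large $d$ we have $a\le5/4$, and Chebyshev's inequality gives
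$$\frac{\|(\gamma_t\zeta_t)_t\|_a^a}{\|\gamma\|_a^a}=\mathbb E\zeta_1^a+O_P(d^{-1/4}).$$
The inequality $e^y\ge1+y$ shows that $\mathbb E\zeta_1^a\ge1+(a-1)\mathbb E[\zeta_1\log\zeta_1]$. Moreover, $\mathbb E[\zeta_1\mid\chi_1]=m_k/\sqrt{\chi_1}$ is nonconstant, has mean one, and has a law independent of $d$. Conditional Jensen therefore bounds $\mathbb E[\zeta_1\log\zeta_1]$ below by a positive constant.

Since $\|\gamma\|_a\ge1/e$ and $1\le\psi(\gamma)\le2$, there is a constant $c>0$ such that
$$\frac{\psi((\gamma_t\zeta_t)_t)}{\psi(\gamma)}\ge1+\frac c{\log T}-O_P(d^{-1/4}).$$
If $k<r$, then $m_r/m_k>1$ and (6) fails w.h.p. If $k=r$, it fails w.h.p. whenever $\log T=o(d^{1/4})$. ∎

## E Proofs of Theorems 5.1(a), 5.1(c) and 5.2

**Lower bounds.** For fixed $N_1\ge 2r+1$, the quantity $\Lambda$ is a constant multiple of $(T^\star/T)^{\nu-1}$. Theorem 4.1 therefore gives Theorem 5.1(a).

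If $T\asymp d$, then
$$\log\Lambda=\log d-\nu\log\nu+O(\nu). \tag{7}$$
At $N_1=\lfloor(2-\eta)\log d/\log\log d\rfloor$, this equals $(\eta/2+o(1))\log d$. Thus $2\nu/\log\Lambda\to0$. Theorem 4.1 and monotonicity give the first half of Theorem 5.2.

**Upper bounds.** By monotonicity, two regimes remain:

- (R1) $N_1\ge2r+1$ is fixed and $T/T^\star\to\infty$.
- (R2) $T\asymp d$ and $N_1=\lceil(2+\eta)\log d/\log\log d\rceil$.

In both regimes $kT/d\to\infty$, and $C^\nu\Lambda\to0$ for every constant $C$. For (R2), the second claim follows from (7).

**Lemma E.1.** *Assume (R1) or (R2). Let $V$ be deterministic, with $VV^\top=I$ and $\max_t\|v_t\|^2=O(1/T)$. Put $E=[s_tg_t]_t$, in the notation of Lemma A.1. Then w.h.p. there is an admissible $Z$ with*
$$B^{\star\top}Z=V,\qquad Z_\perp V^\top=0,\qquad Z_\perp=E+D,$$
*where $\|E\|\le\sqrt{r/(k-1)}+o_P(1)$ and $\|D\|=o_P(1)$.*

*Proof.* We have $\mathbb E\|s\|^2=r/(k-1)$. It follows that $\|s\|^2=r/(k-1)+o_P(1)$, by the weighted weak law of large numbers in (R1) and by Markov's inequality in (R2). For fixed $\delta>0$, (F1) and a union bound give
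$$\mathbb P(d\|s\|_\infty^2>\delta)\le(C/\delta)^\nu\Lambda\to0.$$
The bound on $\|E\|$ now follows from (F2).

Define the self-adjoint operator $\mathcal L(M)=\sum_tF_tF_t^\top Mv_tv_t^\top$ on $\mathbb R^{p\times r}$. For $\|M\|_F=1$, the form $\langle M,\mathcal LM\rangle$ is a weighted sum of independent chi-square variables with $k$ degrees of freedom. The weights $\|Mv_t\|^2$ sum to one and are $O(1/T)$. By Bernstein's inequality, the form deviates from $k$ by more than $k/4$ with probability at most $2e^{-ckT}$. A $1/4$-net of size $9^{pr}$ then shows that $\|\mathcal L-kI\|\le k/2$ w.h.p.

On this event, set
$$M=-\mathcal L^{-1}(EV^\top),\qquad\beta_t=F_t^\top Mv_t,\qquad D=[F_t\beta_t]_t .$$
Then $(E+D)V^\top=0$, and Lemma A.1 gives admissibility.

Condition on $s$ and the $F_t$. The matrix $EV^\top$ is centered Gaussian, with covariance of norm at most $\|s\|^2\max_t\|v_t\|^2=O_P(1/(kT))$. Also $\max_t\|F_t\|^2=O_P(d+\log T)$. Each $\beta_t$ is therefore centered Gaussian, with covariance of norm $O_P((d+\log T)/(k^3T^2))$ uniformly in $t$. A Gaussian union bound and $\|[F_1,\dots,F_T]\|^2=O_P(kT)$ give
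$$\|D\|^2\le\|[F_1,\dots,F_T]\|^2\max_t\|\beta_t\|^2=O_P\Big(\frac{(k+\log T)(d+\log T)}{k^2T}\Big).$$
This is $o_P(1)$ in both regimes. ∎

Take $B^\star$ and $V=V^\star$ from the singular value decomposition of $\Theta^\star$. The lemma applies by (1). If $N_1\ge2r+2$, then $\|Z_\perp\|<1$ w.h.p. In that case $\|Z\|=1$, and the top left singular space of $Z$ is $\operatorname{col}B^\star$. Every $\Theta\in\mathcal F$ satisfies
$$\|\Theta\|_*\ge\langle Z,\Theta\rangle=\langle Z,\Theta^\star\rangle=\|\Theta^\star\|_* .$$
Equality forces $\operatorname{col}\Theta\subset\operatorname{col}B^\star$, and then $\Theta=\Theta^\star$ by (3). This proves Theorem 5.1(c) and completes Theorem 5.2. ∎

## F Proof of Theorem 5.1(b)

**Step 1: A balanced factorization.** On positive definite $r\times r$ matrices $P$ of trace one, consider
$$\varphi(P)=\sum_t(w_t^{\star\top}P^{-1}w_t^\star)^2.$$
Cauchy–Schwarz gives $\varphi(P)\ge\sigma_{\min}^4/(T\lambda_{\min}(P)^2)$, while $\varphi(I/r)\le r^2u^4T$. A minimizer $P$ therefore exists, and (1) gives $P\succeq I/(rL)$. Recovery by a norm is unchanged by rescaling $\Theta^\star$, so assume $\varphi(P)=1$. Define
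$$q_t^\star=P^{-1/2}w_t^\star,\qquad\alpha_t=\|q_t^\star\|^2,\qquad v_t=\sqrt{\alpha_t}\,P^{-1}w_t^\star .$$
Then $\sum_t\alpha_t^2=1$, and $\Theta^\star=(B^\star P^{1/2})Q^\star\in\mathcal A$.

The Lagrange condition for $P$ says that $VV^\top$ is a multiple of $I$. Since $\operatorname{tr}(PVV^\top)=1$, that multiple is one. The column norms of $W^\star$ are comparable and $P$ is well conditioned, so $\alpha_t\asymp\|v_t\|\asymp T^{-1/2}$.

Take $Z$ from Lemma E.1. Since $k\ge r+1$, we have $\|Z_\perp\|\le1+o_P(1)$. The matrix $\widehat Z=[\sqrt{\alpha_t}z_t]_t$ is admissible, and $\langle\widehat Z,\Theta^\star\rangle=\sum_t\alpha_t^2=1$.

**Step 2: The dual norm.** Let $A$ satisfy the constraints in the definition of $\mathcal A$. Write $A=B^\star S+B_\perp X$, and set $\rho_t=\|A^\top z_t\|^2/\alpha_t^2$. Define $b(\rho)=\min\{|\sqrt\rho-1|,1\}$. The function $\rho^{2/3}$ is strictly concave, with negative second derivative at one. Hence there is an absolute $c_0>0$ such that
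$$\rho^{2/3}\le\tfrac13+\tfrac23\rho-c_0b(\rho)^2\qquad(\rho\ge0).$$
Because $Z_\perp V^\top=0$, we have $\sum_t\alpha_t^2\rho_t=\|S\|_F^2+\|X^\top Z_\perp\|_F^2$. Thus, uniformly in $A$,
$$\sum_t\|A^\top\widehat z_t\|^{4/3}=\sum_t\alpha_t^2\rho_t^{2/3}\le1+o_P(1)\|X\|_F^2-c_0\sum_t\alpha_t^2b(\rho_t)^2. \tag{8}$$

**Step 3: A small-ball bound.** We show that w.h.p. the last sum in (8) is at least $c\|X\|_F^2$ for all such $A$. Here $c$ denotes a positive constant that may change from line to line.

First omit $D$, and put $\rho_t^0=\|S^\top v_t+s_tX^\top g_t\|^2/\alpha_t^2$. Conditionally on $s_t$, this is a quadratic polynomial in $g_t$, with variance
$$\big(4s_t^2\|XS^\top v_t\|^2+2s_t^4\|XX^\top\|_F^2\big)/\alpha_t^4 .$$
With probability at least $1/2$, we have $s_t^2\ge c/T$. The variance is then at least $c\,\delta_t$, where
$$\delta_t=T\|XS^\top v_t\|^2+\|XX^\top\|_F^2 .$$
Each $\delta_t$ is $O(\|X\|_F^2)$, while
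$$\frac1T\sum_t\delta_t=\|XA^\top\|_F^2\ge\frac{\|X\|_F^2}{rL}.$$
Thus $\delta_t\ge c\|X\|_F^2$ for a constant fraction of the tasks.

A Gaussian polynomial $Y$ of degree at most two satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$, by hypercontractivity. Apply the Paley–Zygmund inequality to $(\rho_t^0-1)^2$. The expected number of tasks with
$$(\rho_t^0-1)^2\ge c\|X\|_F^2$$
is then at least $cT$. This condition is a polynomial inequality of degree four in the $dr$ entries of $(S,X)$. Since $T/d\to\infty$, (F3) shows that w.h.p. it holds for at least $cT/2$ tasks, simultaneously for all $A$. For those tasks, $b(\rho_t^0)\ge c\|X\|_F$. Therefore
$$\sum_t\alpha_t^2b(\rho_t^0)^2\ge c\|X\|_F^2.$$

To restore $D$, note that $b$ is 1-Lipschitz as a function of $\sqrt\rho$. Hence
$$\sum_t\alpha_t^2\big(b(\rho_t)-b(\rho_t^0)\big)^2\le\|X^\top D\|_F^2\le o_P(1)\|X\|_F^2 .$$
The triangle inequality proves the claimed bound.

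**Step 4: Recovery.** By (8), Step 3 and Hölder's inequality, w.h.p. every $AQ\in\mathcal A$ satisfies
$$\langle\widehat Z,AQ\rangle\le\big(1-c\|B_\perp^\top A\|_F^2\big)^{3/4}.$$
Suppose $\Theta\in\mathcal F$ and $\|\Theta\|_{\mathcal A}\le\|\Theta^\star\|_{\mathcal A}\le1$. Then $\Theta$ is a convex combination of elements of $\mathcal A$, and $\langle\widehat Z,\Theta\rangle=1$. Every element with positive weight must have $B_\perp^\top A=0$. By (3), $\Theta=\Theta^\star$. ∎

## G Proof of Theorem 5.3

Take $B^\star$ and $V^\star$ from the singular value decomposition. If $\Theta^\star$ is a minimizer, some subgradient $Z$ of the trace norm at $\Theta^\star$ is admissible. It satisfies $B^{\star\top}Z=V^\star$ and $\|Z_\perp\|\le1$.

Let $P_t$ project onto $\operatorname{col}F_t$, and let $n_t$ be the unit vector along $(I-P_t)g_t$. Lemma A.1 gives
$$z_t^\perp=\sqrt{b_t}\,n_t+e_t,\qquad b_t=\|v_t^\star\|^2\xi_t,\qquad e_t\in\operatorname{col}F_t .$$
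The vectors $n_t$ are independent and uniform on the sphere, and the pairs $(n_t,P_t)$ are independent of the $b_t$.

Put $\delta=p-\sum_tb_t$ and $X=\sum_t(n_tn_t^\top-I/p)$. Then
$$\delta=\operatorname{tr}(I-Z_\perp Z_\perp^\top)+\sum_t\|e_t\|^2,$$
and both terms on the right are nonnegative. Since $X$ has trace zero,
$$\langle X,Z_\perp Z_\perp^\top\rangle\le\|X\|\operatorname{tr}(I-Z_\perp Z_\perp^\top).$$
Expanding the left side and using Cauchy–Schwarz gives the necessary condition
$$\sum_tb_t\,n_t^\top Xn_t\le|\delta|\,\|X\|+2\Big(|\delta|\sum_tb_t\|P_tXn_t\|^2\Big)^{1/2}. \tag{9}$$
We show that (9) fails w.h.p.

Since $k=r+1$, we have $\mathbb E\sum_tb_t=p-k$. Since $\nu\ge2$, we also have $\sum_t\mathbb Eb_t^{3/2}=O(d^{3/2}T^{-1/2})$. For independent centered variables, $\mathbb E|\sum_tY_t|^{3/2}\le2\sum_t\mathbb E|Y_t|^{3/2}$ [20]. Consequently,
$$\delta=k+O_P(dT^{-1/3}),\qquad\|b\|_2\le\|b\|_{3/2}=O_P(dT^{-1/3}).$$

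The left side of (9) equals
$$(1-1/p)\sum_tb_t+\sum_{s<t}(b_s+b_t)\big(\langle n_s,n_t\rangle^2-1/p\big).$$
The variables $\langle n_s,n_t\rangle^2-1/p$ are centered and pairwise uncorrelated, with variances at most $3/p^2$. The second sum is therefore $O_P(\sqrt T\|b\|_2/p)=O_P(T^{1/6})$. So the left side of (9) is $(1+o_P(1))d$.

For the right side, the sample covariance bound [18, Theorem 4.6.1] gives $\|X\|=O_P(\sqrt{T/d})$. Since $P_tn_t=0$,
$$P_tXn_t=\sum_{s\ne t}\langle n_s,n_t\rangle P_tn_s .$$
Conditionally on task $t$, these summands are independent and centered, with second moments $k/(p(p+2))$. Hence $\mathbb E\sum_tb_t\|P_tXn_t\|^2\le kT/p$. The right side of (9) is thus
$$O_P\big((1+dT^{-1/3})\sqrt{T/d}\big)=O_P\big(\sqrt{T/d}+\sqrt d\,T^{1/6}\big).$$
This is $o_P(d)$ when $T=o(d^3)$, so (9) fails w.h.p. ∎
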